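\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\lb}{\mathrm{lb}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large A recentered Newton-bracketing method with the optimal\\ worst-case rate for a simple conic optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Newton-bracketing method of Kim, Kojima and Toh uses metric projections onto a cone to enclose the optimal value of a conic optimization problem with one equality constraint. Their main theorem asserts quadratic convergence under an interior point condition. We show that this assertion fails: the exact order is $4/3$ on the doubly nonnegative (DNN) relaxation of a problem in four binary variables. We then determine the best rate attainable in the generality of that theorem. In dimension $d+1$, a recentered Newton-bracketing method produces a bracket of width $\exp(-\Omega(k\ln k+k^2/d))$ from $k$ projections, with no regularity assumption. The guarantee previously available was $\exp(-k\ln k+O(k))$. We prove a matching lower bound for all deterministic methods, so that accuracy $e^{-L}$ costs $\Theta(\min\{\sqrt{dL},\,L/\ln L\})$ projections. For DNN relaxations, where rescaled copies of the cone are also accessible, we give a variant whose bracket shrinks quadratically on every instance.
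\end{abstract}

\noindent{\bf Key words.} Conic optimization, doubly nonnegative relaxations, Newton-bracketing method, metric projection, cutting planes, oracle complexity.

\medskip
\noindent{\bf AMS Classification.} 90C20, 90C22, 90C25, 90C60.

\section{Introduction}

We study the conic optimization problem (COP) of minimizing $\ip{Q}{X}$ over a closed convex cone $\K$ subject to one equation $\ip{H}{X}=1$. Our question is how fast its optimal value $y^*$ can be enclosed between valid bounds when the available operation is the metric projection onto $\K$. The leading example is the Lagrangian doubly nonnegative (DNN) relaxation of a quadratic optimization problem (QOP) with binary and complementarity constraints \cite{KKT16}, which underlies the software BBCPOP \cite{ITO}.

The value $y^*$ is the largest zero of the convex function $g(y)=\dist(Q-Hy,\K^*)$, and one projection yields both $g(y)$ and $g'(y)$. Kim, Kojima and Toh \cite{KKT} joined the Newton iteration for $g$, suggested in \cite{A18}, with the lower bounds of \cite{A17}. Their main result \cite[Theorem 3.3]{KKT} says that (i) both bounds converge monotonically to $y^*$, and (ii) both converge quadratically if the line $\{Q-Hy\}$ meets the interior of $\K^*$. The proof of (ii) uses only the continuity of $g'$, whereas the classical quadratic estimate needs a Lipschitz condition. This gap cannot be closed. Chen, Ma and Sun \cite{CMS} found that projections onto slices of the semidefinite cone need not be strongly semismooth, and we show that a similar degeneracy lowers the order to $4/3$ for a small binary QOP.

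What remains available is the theory of scalar root finding. Newton's method converges superlinearly for a convex function with a nonzero slope at the root \cite[Theorem A.1]{ABDFR}. Recently Wang, Chen and Xia \cite{WCX} determined the minimax error for convex (equivalently, concave) functions with slopes bounded away from zero and infinity. After $k$ evaluations of the value and the slope it is $\exp(-k\ln k+O(k))$, and Newton's method attains it. Hence no faster rate can be obtained by treating $g$ as an arbitrary function of this kind.

Our aim is to pass this limit without changing the operation that is used. We also project points \emph{off} the line. Each such projection gives a cutting plane for a primal optimal solution, and whenever the cut makes little progress, the bracket contracts sharply. Let $d+1$ be the dimension of the space. The results are as follows.
\begin{description}
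\item{(a)} The recentered Newton-bracketing method keeps the guarantees of the Newton iteration, and its bracket shrinks by the factor $\exp(-k^2/(256d))$ in $k$ iterations once $k$ exceeds a threshold of order $d\ln d$ (Theorem~\ref{th:main}). No interior point is needed, and the feasible region may be unbounded. In fixed dimension, the number of projections for accuracy $e^{-L}$ drops from $O(L/\ln L)$ to $O(\sqrt L)$.
\item{(b)} Up to a constant factor in the number of projections, this is optimal among all deterministic methods, uniformly in $d$ (Theorem~\ref{th:lower} and Corollary~\ref{co:complexity}). In particular, the hypotheses of \cite[Theorem 3.3 (ii)]{KKT} do not guarantee quadratic convergence for any such method.
\item{(c)} For DNN relaxations one can also project onto diagonally scaled copies of $\K$. This yields brackets whose widths satisfy $\Delta_{k+1}\le\min\{\Delta_k/2,\Delta_k^2\}$ at every iteration (Proposition~\ref{pr:dnn}).
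\end{description}

Several ingredients are borrowed. Cuts derived from monotonicity are familiar in proximal methods \cite{SS}. Cutting through a centroid, and the resisting oracle that halves a box, are classical \cite{NY}. The alternative between a loss of volume and a small width, with a ball protected around the target, appears in contextual search \cite{LPS,GOL}. The scaling in (c) is a conic version of the fact that one projection of a distant point nearly minimizes a linear function \cite{NUR,WOO}.

Section 2 collects the information carried by one projection. Section 3 gives the example of order $4/3$. We describe and analyze the recentered method in Section 4, and prove its optimality in Section 5. Section 6 treats DNN relaxations, and Section 7 contains concluding remarks.

\section{Preliminaries}

\subsection{A simple conic optimization problem}

Let $\V$ be a Cartesian product of spaces of symmetric matrices, with the trace inner product, the identity $I$, and $\dim\V=d+1\ge3$. Let $\K_1$ be its positive semidefinite cone, $\K_2$ a closed convex cone, and $\K=\K_1\cap\K_2$. Dual cones are marked by an asterisk. For $Q,H\in\V$, put $A=\{X\in\V:\ip{H}{X}=1\}$, $F=\K\cap A$ and
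\begin{equation}\label{cop}
y^*=\min\{\ip{Q}{X}:X\in F\}.
\end{equation}
The following conditions are in force throughout.
\begin{description}
\item[Condition (I)] $F\ne\emptyset$ and $H\in\K^*$.
\item[Condition (II)] $\K^*=\K_1^*+\K_2^*$.
\item[Condition (III$'$)] We know a number $\rho$ such that $\ip{I}{X^*}\le\rho$ for some optimal solution $X^*$ of COP~\eqref{cop}.
\end{description}
Condition (III) of \cite{KKT} asks for the last inequality on all of $F$. It makes $F$ compact and implies (III$'$). We normalize $\|H\|=1$, which only multiplies $y^*$ and $\rho$ by a common factor. Then $\|X\|\ge1$ on $A$, and $1\le\|X^*\|\le\rho$.

Write $G(y)=Q-Hy$. For $X\in\K$, the matrix $X^*+X$ is a positive multiple of a point of $F$, so $\ip{G(y^*)}{X}=\ip{G(y^*)}{X^*+X}\ge0$. Thus
\begin{equation}\label{opt}
G(y^*)\in\K^*,\qquad \ip{G(y^*)}{X^*}=0.
\end{equation}

\subsection{Bounds and cuts from one projection}

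Let $\Pi$ denote the metric projection onto $\K$. It is characterized by
\begin{equation}\label{moreau}
X=\Pi(Z)\iff X\in\K,\quad X-Z\in\K^*,\quad \ip{X}{X-Z}=0.
\end{equation}
As in \cite[Section 3]{KKT}, projections are exact and come with a decomposition $X-Z=Y_1+Y_2$, $Y_i\in\K_i^*$.

\begin{lemma}\label{le:proj}
Let $y\ge y^*$, $\tau\ge0$ and $C\in A$. Put $X=\Pi(\tau C-G(y))$, $W=X-\tau C$ and $s=\ip{H}{X}$.
\begin{description}
\item{(i)} $\ip{Q}{X'}\ge y-\ip{W}{X'}$ for every $X'\in F$.
\item{(ii)} If $s>0$, then $\widetilde X=X/s\in F$ and $y^*\le\ip{Q}{\widetilde X}=y-\ip{W}{\widetilde X}$.
\item{(iii)} $\tau\ip{W}{X^*-C}\ge\|W\|^2-(y-y^*)\ip{H}{W}$.
\end{description}
\end{lemma}
\begin{proof}
By \eqref{moreau}, $Y=G(y)+W$ lies in $\K^*$ and is orthogonal to $X$. This gives (i) and (ii). Together with \eqref{opt}, it also gives
\[
0\ge\ip{Y-G(y^*)}{X-\tau X^*}=\ip{W-(y-y^*)H}{W-\tau(X^*-C)}.
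\]
Since $\ip{H}{X^*-C}=0$, this is (iii).
\end{proof}

Volumes in $A$ are $d$-dimensional. Gr\"unbaum's theorem \cite{GRU} states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

\begin{lemma}\label{le:cut}
Let $B\subset A$ be a convex body with centroid $C$, let $U\in\V$, and suppose that $\omega=\max_{X\in B}\ip{U}{X-C}>0$. Then
\[
\vol\{X\in B:\ip{U}{X-C}\ge-\omega/(5d)\}\le e^{-1/4}\vol B.
\]
\end{lemma}
\begin{proof}
The homothety of ratio $(1+1/(5d))^{-1}$ centered at a maximizer maps this set into $\{X\in B:\ip{U}{X-C}\ge0\}$. The volume fraction is therefore at most $e^{1/5}(1-1/e)<e^{-1/4}$.
\end{proof}

\subsection{The Newton-bracketing method}

Let $\widehat X(y)=\Pi(-G(y))$, so that $g(y)=\|\widehat X(y)\|$. By \eqref{opt}, $g(y^*)=0$. For $y>y^*$, write $G(y)+\widehat X(y)=Y_1+Y_2$ with $Y_i\in\K_i^*$, and define
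\begin{align*}
\widetilde X(y)&=\widehat X(y)/\ip{H}{\widehat X(y)}, & \nu(y)&=\|\widetilde X(y)\|,\\
N(y)&=\ip{Q}{\widetilde X(y)}, & \ell(y)&=y+\rho\min\{0,\lambda_{\min}(G(y)-Y_2)\}.
\end{align*}
Here $N(y)$ is the Newton iterate $y-g(y)/g'(y)$. Starting from $y^0>y^*$ and $\lb^0=-\infty$, the method of \cite[Algorithm 3.2]{KKT} is
\begin{equation}\label{nb}
y^{k+1}=N(y^k),\qquad \lb^{k+1}=\max\{\lb^k,\ell(y^k)\}.
\end{equation}

Let $S$ be the set of optimal solutions. We say that COP~\eqref{cop} has \emph{growth of order} $p>1$ with constant $\kappa$ if
\[
\dist(X,S)^p\le\kappa(\ip{Q}{X}-y^*)\quad\mbox{for all }X\in F\mbox{ with }\|X\|\le\rho.
\]
Parts (i) and (ii) of the next lemma are essentially in \cite{A17,A18,KKT}. We prove them because Condition (III) has been weakened.

\begin{lemma}\label{le:newton}
For $y>y^*$, the above quantities are well defined and have the following properties.
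\begin{description}
\item{(i)} $(y-y^*)/\rho\le g(y)\le y-y^*$, \ $1\le\nu(y)\le\rho$, \ and \ $y^*\le N(y)=y-g(y)\nu(y)$.
\item{(ii)} $y-\rho g(y)\le\ell(y)\le y-\rho(y-y^*)/\ip{I}{X^*}\le y^*$.
\item{(iii)} $N(y)-\ip{Q}{X'}\le g(y)(\|X'\|-\nu(y))$ for every $X'\in F$.
\item{(iv)} Under growth of order $p$, $N(y)-y^*\le\kappa^{1/(p-1)}(y-y^*)^{p/(p-1)}$.
\end{description}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:proj} with $\tau=0$, so that $W=\widehat X(y)$. Its part (i) gives
\begin{equation}\label{tikh}
y\le\ip{Q}{X'}+g(y)\|X'\|\qquad(X'\in F).
\end{equation}
With $X'=X^*$ we get $g(y)\ge(y-y^*)/\rho>0$. Its part (iii) gives $g(y)^2\le(y-y^*)s$. Hence $s>0$, and $g(y)\le y-y^*$ because $s\le g(y)$. Its part (ii) gives $y^*\le N(y)=y-g(y)\nu(y)$. Substitution in \eqref{tikh} proves (iii), and (iii) with $X'=X^*$ shows that $\nu(y)\le\|X^*\|\le\rho$. This completes (i).

For (ii), let $\lambda=\lambda_{\min}(G(y)-Y_2)=\lambda_{\min}(Y_1-\widehat X(y))$. Then $\lambda\ge-g(y)$, and
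$\lambda\ip{I}{X^*}\le\ip{G(y)-Y_2}{X^*}\le y^*-y<0$.

For (iv), take in (iii) the point of $S$ nearest to $\widetilde X(y)$. We obtain $N(y)-y^*\le g(y)\dist(\widetilde X(y),S)$, and so $(N(y)-y^*)^p\le\kappa(y-y^*)^p(N(y)-y^*)$.
\end{proof}

\section{Failure of quadratic convergence}

Consider the binary QOP
\[
\min\{(3-u_1-2u_2)^2+(1-2u_3+2u_4)^2:u\in\{0,1\}^4\}.
\]
Its DNN relaxation is COP~\eqref{cop} in the space of $5\times5$ symmetric matrices, indexed by $0,\dots,4$, with
\begin{gather*}
\K_2=\{X:X_{ij}\ge0\ \mbox{for all }i,j,\ X_{0i}=X_{ii}\ (i=1,\dots,4)\},\qquad H=e_0e_0^T,\\
Q=aa^T+bb^T,\qquad a=(3,-1,-2,0,0)^T,\qquad b=(1,0,0,-2,2)^T.
\end{gather*}
This is the relaxation of \cite[Section 5]{KKT}, except that we keep the constant term of the objective, which only translates $y$.

\begin{proposition}\label{pr:example}
With $\rho=5$, this instance satisfies Conditions (I)--(III), the line $\{G(y)\}$ meets the interior of $\K^*$, and $y^*=0$. For every $y^0>0$ there are $c,c'>0$ such that the iteration \eqref{nb} satisfies $0<y^k\to0$ and
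\[
c\,(y^k)^{4/3}\le y^{k+1}\le c'(y^k)^{4/3},\qquad y^k/4\le-\lb^{k+1}\le4y^k\qquad(k\ge0).
\]
Thus both bounds have exact order $4/3$.
\end{proposition}
\begin{proof}
The average of $(1,u)(1,u)^T$ over $u\in\{0,1\}^4$ is positive definite and lies in $\K_2$, which gives (II). On $\K$ we have $X_{ii}\le X_{00}$, so $\|X\|\le\ip{I}{X}\le5\ip{H}{X}$. This gives (I) and (III). It also shows that $H$, and hence $G(y)$ for very negative $y$, is interior to $\K^*$.

Let $X(\epsilon)$ be the Gram matrix of the plane vectors
\[
v_0=(1,0),\quad v_1=\frac{(1,-2\epsilon)}{1+4\epsilon^2},\quad v_2=\frac{(1,\epsilon)}{1+\epsilon^2},\quad v_3=\frac{(3,\sqrt3)}4,\quad v_4=\frac{(1,\sqrt3)}4,
\]
and let $X^*=X(0)$. We have $\|v_i\|^2=v_0^Tv_i$, and all entries of $X^*$ are positive. So $X(\epsilon)\in F$ for small $\epsilon$. Also $v_0-2v_3+2v_4=0$ and $3v_0-v_1-2v_2=O(\epsilon^2)$. Up to symmetry, the only entries with a nonzero derivative at $\epsilon=0$ are $X_{1j}$ and $X_{2j}$ for $j=3,4$. Their value is $X^*_{0j}$, and their derivatives are $-\sqrt3/2$ and $\sqrt3/4$. Therefore
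\begin{equation}\label{curve}
\ip{Q}{X(\epsilon)}=O(\epsilon^4),\qquad \|X(\epsilon)\|^2=\|X^*\|^2-\sqrt3\,\epsilon+O(\epsilon^2).
\end{equation}
In particular $y^*=0$, and $X^*$ is optimal with $\ip{I}{X^*}=4$.

Next let $X\in F$ be arbitrary, with Gram vectors $v_0,\dots,v_4$ and $q=\ip{Q}{X}$. Then $\|v_i\|\le1$, and both $3v_0-v_1-2v_2$ and $v_0-2v_3+2v_4$ have norm at most $\sqrt q$. Multiplying the first vector by $v_0$ gives
\[
\|v_0-v_1\|^2+2\|v_0-v_2\|^2=3-X_{01}-2X_{02}\le\sqrt q.
\]
Multiplying the second by $v_0,v_3,v_4$ shows that
\[
|1-2X_{03}+2X_{04}|,\quad|2X_{34}-X_{03}|,\quad|3X_{04}-2X_{34}|
\]
are at most $\sqrt q$. Hence $(X_{03},X_{04},X_{34})=(3/4,1/4,3/8)+O(\sqrt q)$, and rows $1$ and $2$ of $X$ differ from row $0$ by $O(q^{1/4})$. Consequently, for some $\kappa$,
\begin{equation}\label{quartic}
\|X-X^*\|^4\le\kappa\ip{Q}{X}\qquad(X\in F).
\end{equation}
Lemma~\ref{le:newton} (iv) now gives $N(y)\le\kappa^{1/3}y^{4/3}$.

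For the reverse estimate, let $0<y\le y^0$ and $\sigma=g(y)\in[y/5,y]$. By Lemma~\ref{le:newton} (iii) and \eqref{curve}, there are $c_1,c_2>0$ such that, for all small $\epsilon>0$,
\[
0\le N(y)\le c_1\epsilon^4+\sigma(\|X^*\|-c_2\epsilon-\nu(y)).
\]
Take $\epsilon=c_3\sigma^{1/3}$, where $c_3>0$ is so small that this $\epsilon$ is admissible for all $\sigma\le y^0$ and $c_1c_3^3\le c_2/2$. Then
$\|\widetilde X(y)-X^*\|\ge\|X^*\|-\nu(y)\ge c_2c_3\sigma^{1/3}/2$, and \eqref{quartic} yields $N(y)\ge cy^{4/3}$.

Finally, Lemma~\ref{le:newton} (i) and (ii) give $N(y)\le4y/5$ and $-4y\le\ell(y)\le-y/4$. The remaining assertions follow.
\end{proof}

\section{The recentered Newton-bracketing method}

Besides the bracket, our method maintains a convex body $B^k\subset A$ containing $X^*$. Each Newton step is followed by a second projection, in which $-G(y)$ is shifted by a multiple $\tau C$ of the centroid of $B^k$. The multiplier $\tau$ is much larger than the width of the bracket, so that the unknown $y-y^*$ has little effect in Lemma~\ref{le:proj} (iii). Put
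\[
\beta=\frac14,\qquad\Lambda=20d+8\rho,\qquad\delta_k=\frac1\Lambda\exp\Bigl(-\frac{\beta k}{2d}\Bigr).
\]

\begin{algorithm}[The recentered Newton-bracketing method]\label{al:main}\mbox{}
\begin{description}
\item{Step 0:} Take $y^0>y^*$, $\lb^0=-\infty$, $B^1=\{X\in A:\|X\|\le\rho+1\}$ and $k=1$.
\item{Step 1:} (Newton step) If $g(y^{k-1})=0$, stop with $y^*=y^{k-1}$. Otherwise let
\[
\overline y=N(y^{k-1}),\qquad\underline y=\max\{\lb^{k-1},\ell(y^{k-1})\},\qquad\Delta=\overline y-\underline y.
\]
If $\Delta=0$, stop with $y^*=\overline y$.
\item{Step 2:} (Recentered projection) Let $C$ be the centroid of $B^k$ and $\tau=\Delta/\delta_k$. Compute $X=\Pi(\tau C-G(\overline y))$, $W=X-\tau C$ and $s=\ip{H}{X}$.
\item{Step 3:} (Bracket) Let $\lb^k=\max\{\underline y,\ \overline y-\max_{X'\in B^k}\ip{W}{X'}\}$. Let $y^k=\min\{\overline y,\ip{Q}{X}/s\}$ if $s>0$, and $y^k=\overline y$ otherwise.
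\item{Step 4:} (Cut) Let
$B^{k+1}=\{X'\in B^k:\ip{W}{X'-C}\ge\|W\|(\|W\|/\tau-2\delta_k)\}$.
\item{Step 5:} Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

An iteration uses two projections and no other information on $\K$. If the method stops in iteration $k$, we set $\lb^j=y^j=y^*$ for $j\ge k$. Write $\Delta_k=y^k-\lb^k$.

\begin{theorem}\label{th:main}
Under Conditions (I), (II) and (III$'$), Algorithm~\ref{al:main} has the following properties.
\begin{description}
\item{(i)} $\lb^k$ is nondecreasing, $y^k$ is nonincreasing, $y^*\in[\lb^k,y^k]$, and
\[
\Delta_{k+1}\le\rho\,g(y^0)\Bigl(\frac{\ln\rho}{k}\Bigr)^k\qquad\mbox{for }k\ge1.
\]
\item{(ii)} For $k\ge16d\ln((\rho+1)\Lambda)$,
\[
\Delta_k\le\rho\,g(y^0)\exp\Bigl(-\frac{k^2}{256\,d}\Bigr).
\]
\item{(iii)} Under growth of order $p$ with constant $\kappa$, for every $k\ge0$,
\[
y^{k+1}-y^*\le\kappa^{1/(p-1)}(y^k-y^*)^{p/(p-1)},\qquad y^*-\lb^{k+1}\le\rho(y^k-y^*).
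\]
If $F$ is bounded, growth of order $2$ holds for Lebesgue almost every $Q$. For these $Q$, the upper bounds converge Q-quadratically and the lower bounds R-quadratically.
\end{description}
\end{theorem}

The main assertion is (ii). Its proof rests on the following alternative.

\begin{lemma}\label{le:alt}
After every completed iteration $k$, we have $y^*\in[\lb^k,y^k]$, and $B^{k+1}$ contains the ball $\{X'\in A:\|X'-X^*\|\le\delta_k\}$. Moreover, with $\Delta$ as in Step 1 of that iteration, at least one of the following holds:
\[
\mbox{\rm(a)}\ \ \vol B^{k+1}\le e^{-\beta}\vol B^k,\qquad\qquad\mbox{\rm(b)}\ \ \Delta_k\le\Lambda\delta_k\Delta.
\]
\end{lemma}
\begin{proof}
The first two assertions hold for $k=0$. Assume them for $k-1$. By Lemma~\ref{le:newton}, $y^*\in[\underline y,\overline y]$. Since $X^*\in B^k$, Lemma~\ref{le:proj} (i) and (ii) show that Step 3 gives valid bounds. As $0\le\overline y-y^*\le\Delta=\tau\delta_k$, Lemma~\ref{le:proj} (iii) gives
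\begin{equation}\label{depth}
\ip{W}{X^*-C}\ge\|W\|(\|W\|/\tau-\delta_k).
\end{equation}
So the ball of radius $\delta_k\le\delta_{k-1}$ about $X^*$ survives Step 4.

If $W=0$, Step 3 gives $\lb^k=\overline y=y^k$, and (b) holds. Otherwise let $U=W/\|W\|$ and $\omega=\max_{X'\in B^k}\ip{U}{X'-C}$. There are three cases.

Suppose that $\|W\|\ge2\Delta$. Then $\omega>0$ by \eqref{depth}, and $\ip{U}{X'-C}\ge0$ on $B^{k+1}$. Lemma~\ref{le:cut} gives (a).

Suppose that $\omega\ge10d\delta_k$. Then $\ip{U}{X'-C}\ge-2\delta_k\ge-\omega/(5d)$ on $B^{k+1}$, and Lemma~\ref{le:cut} gives (a) again.

Suppose finally that $\|W\|<2\Delta$ and $\omega<10d\delta_k$. Then $s=\tau+\ip{H}{W}\ge\tau(1-2\delta_k)\ge\tau/2$. The point $\widetilde X=X/s$ satisfies $s(C-\widetilde X)=\ip{H}{W}C-W$. Since $\|C\|\le\rho+1$,
\[
\ip{W}{C-\widetilde X}\le\frac{\|W\|^2(\|C\|-1)}{s}\le\frac{8\rho\Delta^2}{\tau}=8\rho\delta_k\Delta.
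\]
Step 3 and Lemma~\ref{le:proj} (ii) give $y^k\le\overline y-\ip{W}{\widetilde X}$ and $\lb^k\ge\overline y-\ip{W}{C}-\|W\|\omega$. Hence
\[
\Delta_k\le\|W\|\omega+\ip{W}{C-\widetilde X}\le(20d+8\rho)\delta_k\Delta,
\]
which is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Monotonicity is built into the method, and the bounds are valid by Lemma~\ref{le:alt}. The estimates are trivial after a stop, so we assume that none has occurred. Lemma~\ref{le:newton} (i) and (ii) give
\begin{equation}\label{width}
\Delta_{k+1}\le N(y^k)-\ell(y^k)\le\rho\,g(y^k)\le\rho(y^k-y^*).
\end{equation}

(i) The argument is Radzik's \cite{RAD}; see also \cite{WCX} for this rate. Put $\sigma_j=g(y^j)$ and $\nu_j=\nu(y^j)$. From $y^{j+1}\le N(y^j)$ and Lemma~\ref{le:newton} (iii) with $X'=\widetilde X(y^{j+1})$,
\[
\sigma_{j+1}\nu_{j+1}=y^{j+1}-N(y^{j+1})\le N(y^j)-N(y^{j+1})\le\sigma_j(\nu_{j+1}-\nu_j).
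\]
Thus $\sigma_{j+1}/\sigma_j\le1-\nu_j/\nu_{j+1}\le\ln(\nu_{j+1}/\nu_j)$. These ratios for $j=0,\dots,k-1$ have sum at most $\ln\rho$, so their product is at most $(\ln\rho/k)^k$. Now use \eqref{width}.

(ii) Suppose that (a) holds in exactly $v$ of the iterations $1,\dots,k$. The body $B^1$ is a ball of radius less than $\rho+1$, and $B^{k+1}$ contains a ball of radius $\delta_k$. Hence $\delta_k^d\le e^{-\beta v}(\rho+1)^d$, that is,
\[
v\le\frac d\beta\ln((\rho+1)\Lambda)+\frac k2.
\]
For $k\ge(4d/\beta)\ln((\rho+1)\Lambda)$ this is at most $3k/4$. So (b) holds in at least $k/4$ iterations, and their indices add up to at least $k^2/32$. Such an iteration $j$ multiplies the width by at most $\Lambda\delta_j=\exp(-\beta j/(2d))$. No step increases the width, and after the first Newton step it is at most $\rho g(y^0)$. Therefore $\Delta_k\le\rho g(y^0)\exp(-\beta k^2/(64d))$, which is (ii).

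(iii) The two inequalities follow from Lemma~\ref{le:newton} (iv) and \eqref{width}. Generic quadratic growth is a known phenomenon (cf.\ \cite{BDL}), and we recall the argument. For compact $F$, the function $\varphi(Q)=\min_{X\in F}\ip{Q}{X}$ is concave and Lipschitz. By Alexandrov's theorem it has a second order expansion at almost every $Q$. At such a $Q$, its gradient is the unique optimal solution $X^*$, and for some $c>0$,
\[
\varphi(Q+E)\ge y^*+\ip{E}{X^*}-c\|E\|^2/2.
\]
This holds for small $E$ by the expansion, and for all $E$ after increasing $c$, by Lipschitz continuity. For $X\in F$, take $E=(X^*-X)/c$ and use $\ip{Q+E}{X}\ge\varphi(Q+E)$. We get $\|X-X^*\|^2\le2c(\ip{Q}{X}-y^*)$.
\end{proof}

\begin{remark}\label{re:ell}
Centroids are expensive, and ellipsoids can replace them at the cost of a factor of order $d$ in the exponent. If $B$ in Lemma~\ref{le:cut} is an ellipsoid, the shallow-cut formula \cite{BGT} encloses the set in that lemma, in $O(d^2)$ operations, in an ellipsoid of relative volume
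\[
\frac{d+1/5}{d+1}\Bigl(\frac{d^2-1/25}{d^2-1}\Bigr)^{(d-1)/2}\le\exp\Bigl(-\frac{8}{25(d+1)}\Bigr)\le e^{-1/(5d)}.
\]
Set $\beta=1/(5d)$. Take this ellipsoid as $B^{k+1}$ in the first two cases of the proof of Lemma~\ref{le:alt}, and $B^{k+1}=B^k$ otherwise. If $\|C\|>\rho+1$, skip the second projection, keep the bracket $[\underline y,\overline y]$, and cut with $U=-C/\|C\|$; this cut removes no point of $B^1$. The same proofs apply. The bound in (ii) becomes $\rho g(y^0)\exp(-k^2/(320d^2))$ for $k\ge20d^2\ln((\rho+1)\Lambda)$.
\end{remark}

\section{Optimality of the rate}

A \emph{projection method} knows $\V$, $Q$, $H$ and $\rho$, and learns about $\K$ only through $\Pi$. For $k=1,2,\dots$, it chooses any $Z^k\in\V$, receives $\Pi(Z^k)$, and outputs an estimate $z_k$ of $y^*$. Its choices are arbitrary deterministic functions of the earlier answers. The estimate may be an end of a bracket, but it need not be a valid bound.

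\begin{theorem}\label{th:lower}
For every $\V$ there are $Q$ and $H$ of unit norm with the following property, where $\rho=\|I\|$. For every projection method there is a cone $\K_2$ such that Conditions (I)--(III) hold, the line $\{G(y)\}$ meets the interior of $\K^*$, $0\le y^*<1$, and
\[
|z_k-y^*|\ge(45dk)^{-3k}\,2^{-k^2/d}\qquad\mbox{for all }k\ge1.
\]
If $\V=\R^{d+1}$ is a product of $1\times1$ blocks, the same holds with $\rho=2$.
\end{theorem}

One cone serves for all $k$. Hence no projection method has R-order greater than one on all instances, even for $2\times2$ matrices.

We first fix the data. Let $n=d-1$ and $a=1/(3d)\le1/6$. In orthonormal coordinates $(x_0,x,t)\in\R\times\R^n\times\R$ of $\V$, put
\[
H=(1,0,0),\qquad Q=(0,0,1),\qquad\Omega=\{1\}\times[a,2a]^n\times[0,a].
\]
In general, choose the coordinates so that $H=I/\|I\|$. A point of $\Omega$ is within distance $2a\sqrt d\le1/\sqrt{d+1}\le1/\|I\|$ of $H$, so it is positive semidefinite, and its trace is $\|I\|$. For the last assertion of the theorem, use the standard coordinates of $\R^{d+1}$. Then again $\Omega\subset\K_1$, and the traces are at most $1+2ad<2$.

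For a nonempty compact convex $F\subset\Omega$, let $\K_2=\cone F$. Then $\K=\K_2\subset\K_1$, so $\K^*=\K_2^*=\K_1^*+\K_2^*$, and $H$ is interior to $\K^*$. Thus every such $F$ satisfies the side conditions of the theorem. We always return the decomposition with $Y_1=0$, which reveals nothing further.

We build $F$ by adding points with smaller and smaller objective values. The next lemma answers one query in a way that leaves room for such points.

\begin{lemma}\label{le:resist}
Let $R\subset[a,2a]^n$ be a box with all sides at least $w>0$, and let $T=[\theta-3h,\theta]\subset[0,a]$ with $h>0$. Let $P\subset\Omega$ be a finite set of points with $t\ge\theta$. Let $j\in\{1,\dots,n\}$, $\gamma\in(0,1)$ and $Z\in\V$. Then there are
\begin{itemize}
\item an interval $T'=[\theta'-h',\theta']\subset T$ with $h'=\gamma awh/16$,
\item a box $R'\subset R$ whose side lengths come from those of $R$ by halving the $j$th and then multiplying all by $1-\gamma$,
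\item a nonempty finite set $\Sigma\subset\{1\}\times R\times\{\theta'\}$,
\end{itemize}
such that the projection $X$ of $Z$ onto $\cone(P\cup\Sigma)$ satisfies $\ip{X-Z}{X'}\ge0$ for all $X'\in\{1\}\times R'\times T'$.
\end{lemma}
\begin{proof}
Let $m$ be the midpoint of the $j$th side of $R$, and put $\epsilon=ah/4$ and $\eta=\epsilon w/2$. We compare two candidates $r=1,2$. Let $t_r=\theta-rh$, and let $\Sigma_r$ be the vertex set of the slice $\{1\}\times\{x\in R:x_j=m\}\times\{t_r\}$. Let $X_r$ be the projection of $Z$ onto $\cone(P\cup\Sigma_r)$, and write
\[
Y_r=X_r-Z=(\alpha_r,b_r,c_r),\qquad f_r(x,t)=\alpha_r+b_r^Tx+c_rt.
\]
By \eqref{moreau}, $f_r\ge0$ on the slice. Hence $f_r(\cdot,t_r)\ge0$ on a half $R_r$ of $R$ where $b_{rj}(x_j-m)\ge0$. Let $M_r\ge0$ be the maximum of $f_r(\cdot,t_r)$ on $R_r$. We claim that
\begin{equation}\label{good}
M_r\ge\eta c_r\quad\mbox{for some }r\in\{1,2\}.
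\end{equation}

Suppose not. Then $c_1,c_2>0$. The oscillation of $f_r(\cdot,t_r)$ on $R_r$ lies between $\|b_r\|_1w/2$ and $M_r$. Using $w\le a\le1/6$, we obtain
\begin{equation}\label{flat}
\|b_r\|_1\le\epsilon c_r,\qquad|\alpha_r+c_rt_r|\le M_r+2a\|b_r\|_1\le\epsilon c_r/2.
\end{equation}
Comparing a point $(1,x,t)\in P$ with a point of the slice gives $f_r(x,t)\ge c_rh-a\|b_r\|_1>0$. Since $\ip{Y_r}{X_r}=0$, no point of $P$ contributes to $X_r$. Thus $X_r=s_r(1,x^r,t_r)$ with $s_r\ge0$ and $x^r_j=m$. Three coordinates of the identity $Y_1-Y_2=X_1-X_2$ read
\[
\alpha_1-\alpha_2=s_1-s_2,\quad b_{1j}-b_{2j}=m(s_1-s_2),\quad c_1-c_2=s_1h+(s_1-s_2)t_2.
\]
Let $c=c_1+c_2$. As $m\ge a$, the first two equations and \eqref{flat} give $|\alpha_1-\alpha_2|=|s_1-s_2|\le\epsilon c/a$. As $0\le t_2\le a$, the third gives $c_1-c_2\ge-\epsilon c$. Therefore
\[
c_1t_1-c_2t_2=\frac{ch}2+\frac{(c_1-c_2)(t_1+t_2)}2\ge c\Bigl(\frac h2-\epsilon a\Bigr).
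\]
On the other hand, \eqref{flat} gives
\[
c_1t_1-c_2t_2\le|\alpha_1-\alpha_2|+\frac{\epsilon c}2\le\epsilon c\Bigl(\frac1a+\frac12\Bigr).
\]
Hence $h/2\le\epsilon(1/a+1/2+a)<2\epsilon/a=h/2$. This contradiction proves \eqref{good}.

Take $r$ as in \eqref{good}, $\Sigma=\Sigma_r$ and $\theta'=t_r$. Since $h'=\gamma\eta/2\le h$, we have $T'\subset T$. Let $\bar x$ be the center of $R_r$ and $R'=\gamma\bar x+(1-\gamma)R_r$. The affine function $f_r(\cdot,t_r)$ is nonnegative on $R_r$, so its value at $\bar x$ is at least $M_r/2$. For $x\in R'$ it follows that
\[
f_r(x,t_r)\ge\gamma M_r/2\ge\max\{0,c_rh'\}.
\]
Thus $f_r\ge0$ on $R'\times T'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Start with $P_0=\emptyset$, $R_0=[a,2a]^n$ and $T_0=[0,a]$. Given the query $Z^k$, apply Lemma~\ref{le:resist} to $P_{k-1}$, $R_{k-1}$ and $T_{k-1}$ with
\[
j\equiv k\pmod n,\qquad\gamma=(k+1)^{-2},\qquad w=(a/4)\,2^{-(k-1)/n}.
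\]
This $w$ is admissible because each side has been halved at most $(k-1)/n+1$ times and $\prod_{i\ge2}(1-i^{-2})=1/2$. Put $P_k=P_{k-1}\cup\Sigma$ and $R_k=R'$. Answer with the projection $X^k$ of $Z^k$ onto $\cone P_k$. After the method outputs $z_k$, let $T_k$ be the top or the bottom quarter of $T'$, whichever is farther from $z_k$. Its length $|T_k|$ is then at most $\dist(z_k,T_k)$. All points of $P_k$ have $t\ge\max T_k$, so the construction can be continued.

Let $F$ be the closed convex hull of $\bigcup_kP_k$ and $\K=\K_2=\cone F$. Every point added after step $k$ lies in $\{1\}\times R_k\times T_k$. Thus $X^k-Z^k\in\K^*$ by the lemma, and $X^k=\Pi(Z^k)$ by \eqref{moreau}. All answers are therefore correct for $\K$. For the same reason $y^*\in T_k$ for every $k$, so $|z_k-y^*|\ge|T_k|$.

Finally, $|T_k|=\gamma aw|T_{k-1}|/192$, and hence
\[
|T_k|=a\Bigl(\frac{a^2}{768}\Bigr)^k\frac{2^{-k(k-1)/(2n)}}{((k+1)!)^2}\ge(3d)^{-3k}(3072k^2)^{-k}2^{-k^2/d}\ge(45dk)^{-3k}2^{-k^2/d}.
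\]
Here we used $(k+1)!\le(2k)^k$ and $2n\ge d$.
\end{proof}

\begin{corollary}\label{co:complexity}
Fix $\rho\ge2$, and consider all instances with $\dim\V=d+1$ and $\|Q\|\le1=\|H\|$. For all sufficiently large $L$, the least number of projections with which a projection method can guarantee an error at most $e^{-L}$ is
\[
\Theta\bigl(\min\{\sqrt{dL},\ L/\ln L\}\bigr).
\]
The constants and the threshold for $L$ depend only on $\rho$. Algorithm~\ref{al:main} attains this order with a valid bracket.
\end{corollary}
\begin{proof}
We have $|y^*|\le\rho$, so $y^0=\rho+1$ is admissible and $g(y^0)\le2\rho+1$. By Theorem~\ref{th:main}, both $O(L/\ln L)$ and $O(\sqrt{dL}+d\ln d)$ iterations suffice. If $\sqrt{dL}\le L/\ln L$, then $\sqrt d\ln d\le\sqrt d\ln L\le\sqrt L$, so the term $d\ln d$ can be dropped.

Conversely, suppose that $k\ge2$ projections suffice, and let $d'=\min\{d,k\}$. Apply Theorem~\ref{th:lower} in $\R^{d'+1}$ and pad the data with zero coordinates. A projection onto $\K\times\{0\}$ amounts to one projection onto $\K$. We obtain $L\le3k\ln(45k^2)+k+k^2/d$. Hence $k\ge\sqrt{dL/2}$ or $k=\Omega(L/\ln L)$.
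\end{proof}

\section{Application to DNN relaxations of QOPs}

Theorem~\ref{th:lower} concerns projections onto one fixed cone. In the Lagrangian-DNN relaxations of \cite[Section 5]{KKT}, the cone belongs to a family with equally simple descriptions. There $\V$ is the space of symmetric matrices indexed by $0,\dots,n$, $H=e_0e_0^T$, and $\K_2=\K_2(1)$, where
\[
\K_2(\mu)=\left\{X:\begin{array}{l}X_{ij}\ge0\mbox{ for all }i,j,\quad X_{ii}=\mu X_{0i}\ (i\in I_{\rm bin}),\\ X_{ij}=0\ ((i,j)\in I_{\rm comp})\end{array}\right\}.
\]
The sets $I_{\rm bin}$ and $I_{\rm comp}$ index the binary variables and the complementary pairs. For every $\mu>0$ the projection onto $\K_2(\mu)$ is explicit. Each triple $(X_{0i},X_{i0},X_{ii})$ with $i\in I_{\rm bin}$ is projected onto the ray through $(1,1,\mu)$, and each other entry is replaced by its positive part or by zero.

Let $D=\mathrm{diag}(1,\mu,\dots,\mu)$. The map $X\mapsto DXD$ preserves $\K_1$ and $A$, and takes $\K_2$ onto $\K_2(\mu)$. So the COP with data $D^{-1}QD^{-1}$, $H$ and $\K_2(\mu)$ has the same optimal value $y^*$. It satisfies Conditions (I), (II) and (III$'$) with $\rho_\mu=1+\mu^2(\rho-1)$. Denote its functions from Section 2.3 by $g_\mu$, $N_\mu$ and $\ell_\mu$.

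\begin{proposition}\label{pr:dnn}
Let $y^0>y^*$, $\lb^0=-\infty$ and $\mu_0=1$. As long as $y^k>y^*$, put
\[
y^{k+1}=N_{\mu_k}(y^k),\qquad\lb^{k+1}=\max\{\lb^k,\ell_{\mu_k}(y^k)\},
\]
where $\mu_k^2=\min\{1/2,\Delta_k\}/\rho$ and $\Delta_k=y^k-\lb^k$ for $k\ge1$. Then the brackets $[\lb^k,y^k]$ are nested, contain $y^*$, and satisfy
\[
\Delta_{k+1}\le\min\{\Delta_k/2,\ \Delta_k^2\}\qquad(k\ge1).
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{le:newton} (i) and (ii) to the scaled COP. They give $\ell_\mu(y)\le y^*\le N_\mu(y)\le y-g_\mu(y)$ and
\[
N_\mu(y)-\ell_\mu(y)\le(\rho_\mu-1)g_\mu(y)\le\mu^2\rho\,(y-y^*).
\]
Now take $y=y^k$ and $\mu=\mu_k$, and use $y^k-y^*\le\Delta_k$.
\end{proof}

This variant uses one projection per iteration, and it applies in particular to the example of Section 3. The price is that the entries of $D^{-1}QD^{-1}$ grow like $\mu^{-2}$, so the projections need increasing relative accuracy.

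\section{Concluding remarks}

The quadratic convergence asserted in \cite[Theorem 3.3]{KKT} holds under quadratic growth, and hence for almost every objective, but not under the stated hypotheses. In that generality the best error after $k$ projections is $\exp(-\Theta(k\ln k+k^2/d))$, and the recentered method attains it. For DNN relaxations, scaling gives quadratic convergence of the bracket on every instance.

Our results count exact projections, and we report no numerical experiments. The term $k^2/d$ dominates only when $k$ exceeds a multiple of $d\ln d$. Below that range, Corollary~\ref{co:complexity} shows that the original Newton iteration is already optimal up to a constant factor. We have not treated inexact projections, such as those produced by the accelerated proximal gradient method, or lower bounds for randomized methods.

\begin{thebibliography}{99}
\bibitem{ABDFR} A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander and S. Roy. Level-set methods for convex optimization. arXiv:1602.01506; {\em Math. Program.} 174, 2019.
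\bibitem{A17} N. Arima, S. Kim, M. Kojima and K.-C. Toh. A robust Lagrangian-DNN method for a class of quadratic optimization problems. {\em Comput. Optim. Appl.} 66, 2017.
\bibitem{A18} N. Arima, S. Kim, M. Kojima and K.-C. Toh. Lagrangian-conic relaxations, Part I. {\em Pacific J. Optim.} 14, 2018.
\bibitem{BGT} R. G. Bland, D. Goldfarb and M. J. Todd. The ellipsoid method: a survey. {\em Oper. Res.} 29, 1981.
\bibitem{BDL} J. Bolte, A. Daniilidis and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. {\em Math. Oper. Res.} 36, 2011.
\bibitem{CMS} R. Chen, J. Ma and D. Sun. On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977.
\bibitem{GOL} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.
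\bibitem{GRU} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. {\em Pacific J. Math.} 10, 1960.
\bibitem{ITO} N. Ito, S. Kim, M. Kojima, A. Takeda and K.-C. Toh. BBCPOP: a sparse doubly nonnegative relaxation of polynomial optimization problems with binary, box and complementarity constraints. {\em ACM Trans. Math. Softw.} 45, 2019.
\bibitem{KKT16} S. Kim, M. Kojima and K.-C. Toh. A Lagrangian-DNN relaxation: a fast method for computing tight lower bounds for a class of quadratic optimization problems. {\em Math. Program.} 156, 2016.
\bibitem{KKT} S. Kim, M. Kojima and K.-C. Toh. A Newton-bracketing method for a simple conic optimization problem. arXiv:1905.12840, 2019. Our numbering refers to this version.
\bibitem{LPS} A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. arXiv:2003.01703.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
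\bibitem{NUR} E. A. Nurminski. Single-projection procedure for linear optimization. {\em J. Global Optim.} 66, 2016.
\bibitem{RAD} T. Radzik. Newton's method for fractional combinatorial optimization. {\em Proc. 33rd IEEE FOCS}, 1992.
\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. {\em J. Convex Anal.} 6, 1999.
\bibitem{WCX} J. Wang, H. Chen and Y. Xia. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638.
\bibitem{WOO} Z. Woodstock. High-precision linear minimization is no slower than projection. arXiv:2501.18454.
\end{thebibliography}
\end{document}
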